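# A Computational Threshold in Variational Inference for Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field variational inference replaces a distribution by the closest product measure. It is normally chosen because it is expected to be cheaper than sampling. For Ising models, it is known to be solvable in polynomial time when the absolute couplings at each spin sum to at most one.

We prove that the constant one is a sharp computational threshold. Under any larger bound, approximating the optimal evidence lower bound is NP-hard, finding a local optimum is PLS-complete, and solving the mean field equations is CLS-complete. Local optima remain hard to find even when the marginals are only required up to a small constant average error. All three statements hold for models on which Gibbs sampling mixes in $O(n\log n)$ steps. For antiferromagnets on $\Delta$-regular graphs, the global problem becomes hard exactly above $\beta=1/\Delta$, strictly before sampling does.

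## 1 Introduction

An Ising model, or Boltzmann machine, is a distribution on $\{+1,-1\}^n$ of the form
$$\mu(\sigma)=\frac1Z\exp\Big\{\tfrac12\langle\sigma,J\sigma\rangle+\langle h,\sigma\rangle\Big\},$$
where $J$ is symmetric with zero diagonal. Two standard tools for inference in this model are Gibbs sampling and the mean field approximation [JGJS99, WJ08].

Mean field minimizes the Kullback–Leibler divergence to $\mu$ over product measures $q_m$, indexed by their means $m\in[-1,1]^n$. We have $\mathrm{KL}(q_m\|\mu)=\mathcal F(m)+\log Z-n\log 2$, where
$$\mathcal F(m)=\sum_{i=1}^n\mathsf d(m_i)-\tfrac12\langle m,Jm\rangle-\langle h,m\rangle,\qquad 
\mathsf d(x)=\int_0^x\operatorname{atanh}t\,\mathrm dt=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.\tag{1.1}$$
The function $\mathcal F$ is the mean field free energy, and $n\log2-\mathcal F$ is the evidence lower bound (ELBO). In practice one accepts a local minimum of $\mathcal F$, or simply a solution of the mean field equations
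$$m=\tanh(Jm+h).\tag{1.2}$$
These solutions are the stationary points of $\mathcal F$, and the fixed points of coordinate ascent.

Both methods work when the couplings are weak, but weakness is measured differently. Set
$$\|J\|_{\rm row}=\max_i\sum_j|J_{ij}|,\qquad \alpha(J)=\max_i\sum_j\tanh|J_{ij}|.$$
Under Dobrushin's condition $\alpha(J)<1$, Gibbs sampling is within total variation $\delta$ of $\mu$ after $\lceil n\log(n/\delta)/(1-\alpha(J))\rceil$ steps [BD97]. Jain, Koehler and Mossel [JKM18] proved that $\mathcal F$ can be minimized in polynomial time when $\|J\|_{\rm row}\le1$, and that minimization is NP-hard when the couplings are unrestricted.

This leaves open where mean field becomes intractable, and whether it is tractable throughout the regime in which Gibbs sampling is fast. It also leaves open the complexity of the local solutions that are used in practice. We answer these questions. For every $\varepsilon>0$, the following hold for models with $\|J\|_{\rm row}\le1+\varepsilon$ and $\alpha(J)<0.97$.

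**The global optimum is NP-hard.** For small $\varepsilon$, the best additive error achievable in polynomial time is of order $\varepsilon^2n$, unless P = NP.

**Local optima are PLS-complete.** Moreover, it is PLS-hard to output a vector within $\ell_1$ distance $c(\varepsilon)\,n$ of any local minimum.

**Fixed points are CLS-complete.** Solving (1.2) to a prescribed number of bits is hard even if unstable solutions are accepted.

Section 2 explains the mechanism on two spins and introduces the models used in the reductions. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

### 1.1 Related literature

The closest work is [JKM18]. Besides the results just quoted (Theorems 1.8 and 1.13 there), it gives an algorithm for ferromagnets in a uniform field. For continuous targets, coordinate ascent is known to converge under log-concavity [AL24], and a query lower bound for Gaussian variational inference appears in [PJC26].

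Some separation from sampling is immediate if infinite couplings are allowed. In the hard-core model with fugacity $\lambda$, the optimal ELBO is $\log(1+\lambda)$ times the independence number. This observation does not locate a threshold, and says nothing about local optima.

For antiferromagnets of maximum degree $\Delta$, sampling has a computational transition at $(\Delta-1)\tanh\beta=1$ [SST14, CLV21, SS14, GŠV16]. Our first reduction follows Sly's scheme [Sly10] of encoding a cut in the phases of expander gadgets. In the range of $\beta$ that interests us most, these phases exist only in the approximation. Ghorbani, Javadi and Montanari [GJM19] showed that mean field can break a symmetry before the target does, in topic models and $\mathbb Z_2$ synchronization. Our gadgets rely on an instability of this kind.

The function $\mathcal F$ is also the energy of an analog Hopfield network [Hop84]. NP-hardness of energy minimization for analog networks with unrestricted weights was shown in [ŠOA00]. Without the entropy term, single-flip local optima are PLS-complete [SY91] and KKT points on the cube are CLS-complete [FGHS24]. We reduce from these two problems. Scaling their instances down does not work, because the entropy then makes $\mathcal F$ convex. For general smooth functions given by a program, PLS-completeness of stationary and second-order stationary points is proved in [HZ23, KPK+24].

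Two further ingredients are borrowed: the ring attractor of theoretical neuroscience [BBS95], and the use of error-correcting codes to make a search problem robust, as in [Rub16].

### 1.2 Notations

The norm $\|\cdot\|_{\rm row}$ is used for any square matrix, diagonal included. For symmetric matrices it bounds the operator norm. We write $I$ for the identity and $U(x)=\mathsf d(x)-x^2/2=x^4/12+O(x^6)$.

A point $x$ is *$\delta$-stationary* for $f$ if $\|\nabla f(x)\|_\infty\le\delta$. It is *$\delta$-stable* if also $\nabla^2f(x)\succeq-\delta I$. Since $\mathsf d'(\pm1)=\pm\infty$, local minima of $\mathcal F$ lie in the open cube and are $0$-stable.

We let $\mathcal I(\kappa)$ be the class of rational pairs $(J,h)$ with $\|J\|_{\rm row}\le\kappa$ and $\|h\|_\infty\le1$. All inputs, including the tolerance $\delta\in(0,1/2]$, are written in binary. The parameters $\kappa,\varepsilon,\beta$ are fixed rationals. The letters $c,C$ denote positive constants that may depend on them and may change from line to line.

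PLS is the class of polynomial local search problems, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [FGHS23]. A reduction between search problems maps instances forward, and every admissible output back, in polynomial time.

## 2 A simple example: two spins

Take $\mu(\sigma)\propto e^{w\sigma_1\sigma_2}$ with $w>0$. Nothing happens to this measure at $w=1$, and the influence of one spin on the other is always $\tanh w<1$. Its free energy is
$$\mathcal F(m)=\mathsf d(m_1)+\mathsf d(m_2)-wm_1m_2,$$
whose Hessian at the origin has eigenvalues $1\pm w$. At $w=1$ the quadratic term vanishes along $m_1=m_2$, although the true influence is only $\tanh1<0.77$. The approximation is then extremely sensitive to weak additional couplings, while the measure is not.

We therefore couple many such pairs weakly. For $0<\varepsilon\le1/5$, let $\mathcal R(\varepsilon)$ be the class of rational models on $n=2N$ spins with
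$$J=\begin{pmatrix}0&I+B\\ I+B&0\end{pmatrix},\qquad h=(b,b),\qquad B=B^{\mathsf T},\quad\|B\|_{\rm row}\le\varepsilon,\quad\|b\|_\infty\le1.\tag{2.1}$$
These are restricted Boltzmann machines whose weight matrix is close to the identity. They belong to $\mathcal I(1+\varepsilon)$ and satisfy $\alpha(J)\le\tanh1+\varepsilon<0.97$, so Gibbs sampling mixes in $O(n\log n)$ steps. Their free energy is governed by
$$G(x)=\sum_{i=1}^NU(x_i)-\tfrac12\langle x,Bx\rangle-\langle b,x\rangle,\tag{2.2}$$
in which the quadratic part of the entropy has been cancelled.

**Lemma 2.1.** *For the model (2.1), $\min\mathcal F=2\min G$. If $\delta\le 1$ and $(x,x')$ is $\delta$-stationary (respectively $\delta$-stable) for $\mathcal F$, then $x$ is $C\delta$-stationary (respectively $C\delta$-stable) for $G$, where $C$ is an absolute constant.*

The proof is in Appendix A.1.

## 3 Hardness of variational inference for Ising models

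### 3.1 The tractable regime

We first record the algorithmic side. Part (a) is essentially [JKM18, Theorem 1.8].

**Proposition 3.1.**

*(a) On $\mathcal I(1)$, the free energy is strictly convex. In time polynomial in the input length, one can compute a $\delta$-stable point that is within $\delta$ of the minimizer, both in $\ell_\infty$ distance and in value.*

*(b) On $\mathcal I(1+\varepsilon)$, one can compute in polynomial time a point $m$ with $\mathcal F(m)\le\min\mathcal F+\varepsilon^2n$.*

*(c) For every $\kappa$, finding a $\delta$-stationary point on $\mathcal I(\kappa)$ is in CLS, and finding a $\delta$-stable point is in PLS.*

This is proved in Appendix A.2.

### 3.2 Global minima

Consider the antiferromagnet $J=-\beta A$, $h=0$, where $A$ is the adjacency matrix of a $\Delta$-regular graph. Proposition 3.1(a) applies when $\beta\Delta\le1$. Every other value of $\beta$ is hard.

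**Theorem 1.** *Let $\Delta\ge3$ and $\beta>1/\Delta$. There is $c=c(\beta,\Delta)>0$ such that it is NP-hard to approximate $\min\mathcal F$ within $cn$ for the antiferromagnet on $\Delta$-regular graphs.*

For $\beta<\operatorname{atanh}(1/(\Delta-1))$, Gibbs sampling mixes in $O(n\log n)$ steps [CLV21], and $Z$ has a fully polynomial approximation scheme [SST14]. Hence, in the window
$$\frac1\Delta<\beta<\operatorname{atanh}\frac1{\Delta-1},$$
the log-evidence is easy to approximate while its best mean field lower bound is NP-hard to approximate. For cubic graphs the window is about $0.333<\beta<0.549$.

The next result shows that the error in Proposition 3.1(b) has the right order.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1/5]$, it is NP-hard to approximate $\min\mathcal F$ within $c\,\varepsilon^2n$ on $\mathcal R(\varepsilon)$.*

Both theorems are proved in Appendix B.

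**Remark 3.1.** Mixtures do not help. If $q$ is a mixture of product measures $q_1,\dots,q_K$, then $\mathrm{KL}(q\|\mu)\ge\min_l\mathrm{KL}(q_l\|\mu)-\log K$ [JJ98]. Thus Theorems 1 and 2 extend to mixtures of $e^{o(n)}$ product measures.

### 3.3 Local minima

Users of variational inference rarely expect a global optimum, so the following result bears more directly on practice.

**Theorem 3.** *Let $\varepsilon\in(0,1/5]$, and consider models in $\mathcal R(\varepsilon)$ with $h=0$.*

*(a) Finding a $\delta$-stable point of $\mathcal F$ is PLS-complete.*

*(b) There is $c=c(\varepsilon)>0$ such that it is PLS-hard to find a vector $\widehat m$ with $\|\widehat m-m\|_1\le cn$ for some local minimum $m$ of $\mathcal F$.*

The true marginals of these models are exactly uniform, by symmetry. The structure that is hard to compute is created entirely by the approximation.

The two-state gadgets behind Theorems 1 and 2 cannot prove this result. When they are weakly coupled, every choice of states gives a local minimum. We need gadgets that pass from one state to the other with almost no barrier.

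In Appendix C we arrange $M$ pairs on a circle. The free energy of this gadget has a circular valley of constant radius, which is flat up to an error $e^{-cM}$. Couplings that are exponentially small, but larger than this error, then determine the position of each gadget in its valley.

### 3.4 Fixed points

The models of Theorem 3 have the obvious stationary point $m=0$. Once fields are present, even finding one stationary point is hard.

**Theorem 4.** *For every $\varepsilon\in(0,1/5]$, finding a $\delta$-stationary point of $\mathcal F$ on $\mathcal R(\varepsilon)$ is CLS-complete.*

On this class, $\|\nabla\mathcal F(m)\|_\infty$ and the residual of (1.2) agree up to constant factors whenever either is small. The theorem therefore applies equally to the mean field equations.

The proof is in Appendix D. Circular valleys are no longer usable, because each encloses a stationary point. We use parabolic valleys instead, and chain them to simulate the walls of a cube.

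## 4 Discussion

The three problems considered here become hard at the same point, where the free energy can first lose convexity. This point belongs to the approximation and not to the target. On $\mathcal R(\varepsilon)$ Gibbs sampling is fast, and belief propagation is a contraction because $\alpha(J)<1$ [MK07]. Rapid mixing of the target therefore cannot replace convexity as the hypothesis of a general guarantee for mean field.

Our results concern the worst case. Theorems 3(a) and 4 use exponentially small tolerances, as they must: the descent procedure of Appendix A.2 finds a $\delta$-stable point in time polynomial in the input length and $1/\delta$. Theorem 3(b) shows the limits of this guarantee. Unless all of PLS is solvable in polynomial time, the output of any efficient method is sometimes far from every local minimum.

Two questions remain. The construction for Theorem 3 has unbounded degree, and we do not know whether this is necessary. We also do not know whether Theorem 4 has a constant-distance version.

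## A Basic properties of the free energy

### A.1 Proof of Lemma 2.1

Expanding the square gives
$$\mathcal F(x,x')=G(x)+G(x')+\tfrac12\langle x-x',(I+B)(x-x')\rangle.\tag{A.1}$$
Since $I+B\succ0$, we get $\min\mathcal F=2\min G$.

Let $(x,x')$ be $\delta$-stationary. Subtracting the two blocks of the gradient yields
$$\|\operatorname{atanh}x-\operatorname{atanh}x'+(I+B)(x-x')\|_\infty\le2\delta.$$
At a coordinate maximizing $|x_i-x_i'|$, this implies $(2-\varepsilon)\|x-x'\|_\infty\le2\delta$. By (A.1), $\|\nabla G(x)\|_\infty\le3\delta$.

If the point is $\delta$-stable, testing the Hessian on vectors $(v,v)$ gives $\nabla^2G(x)+\nabla^2G(x')\succeq-2\delta I$. Stationarity confines all coordinates to $[-\tanh4,\tanh4]$, where $U''$ is Lipschitz. Hence $\|\nabla^2G(x)-\nabla^2G(x')\|_{\rm op}\le C\delta$, and the claim follows. ∎

### A.2 Proof of Proposition 3.1

Fix a rational $r_0<1$ with $\operatorname{atanh}r_0\ge\kappa+2$. On $\mathcal I(\kappa)$,
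$$|m_i|\ge r_0\quad\Longrightarrow\quad\operatorname{sign}(m_i)\,\partial_i\mathcal F(m)\ge1.\tag{A.2}$$
Let $\Omega=[-r_1,r_1]^n$ with $r_1=(1+r_0)/2$.

(a) We have $\mathcal F(m)=\sum_iU(m_i)+\frac12\langle m,(I-J)m\rangle-\langle h,m\rangle$ with $I-J\succeq0$. Thus $\mathcal F(m)-\sum_im_i^4/12$ is convex. Since $(x+t)^4-x^4-4x^3t\ge t^4/3$, the minimizer $m^*$ satisfies
$$\mathcal F(m)-\mathcal F(m^*)\ge\|m-m^*\|_4^4/36.$$
The ellipsoid method minimizes $\mathcal F$ to accuracy $c\delta^4$ in polynomial time. By (A.2), $\|m^*\|_\infty<r_0$, and $\nabla\mathcal F$ is Lipschitz on $\Omega$ in the $\ell_\infty$ norm. This proves (a).

(b) Write
$$\mathcal F(m)=\tfrac12\langle m,((1+\varepsilon)I-J)m\rangle-\langle h,m\rangle+\sum_i\Big[U(m_i)-\frac{m_i^4}{12}+\frac{(m_i^2-3\varepsilon)^2}{12}-\frac{3\varepsilon^2}4\Big].$$
Replace $m_i^2-3\varepsilon$ by its positive part. The resulting function is convex and lies between $\mathcal F-\frac34\varepsilon^2n$ and $\mathcal F$. It suffices to minimize it to accuracy $\varepsilon^2n/4$.

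(c) Truncate the series in (1.1) after $O(\log(1/\delta))$ terms. This gives an explicit polynomial $\widetilde{\mathcal F}$ whose gradient and Hessian are within $\delta/2$ of those of $\mathcal F$ on $\Omega$. Finding an approximate KKT point of such a function on a box is in CLS [FGHS23]. By (A.2), a $(\delta/2)$-KKT point cannot lie on the boundary of $\Omega$. It is therefore $\delta$-stationary for $\mathcal F$.

For membership in PLS, suppose that $m\in\Omega$ is not $(\delta/2)$-stable for $\widetilde{\mathcal F}$. This can be tested exactly. Apply the first available move below.

1. If some $|m_i|\ge r_0$, move that coordinate inward by $c\delta$.
2. If some $|\partial_i\widetilde{\mathcal F}|>\delta/2$, move that coordinate downhill by $c\delta$.
3. Compute a rational $v$ with $\frac12\le\|v\|_2\le1$, $\langle v,\nabla^2\widetilde{\mathcal F}v\rangle\le-\delta\|v\|_2^2/4$ and $\langle v,\nabla\widetilde{\mathcal F}\rangle\le0$. Move by $c\delta v$.

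On $\Omega$, the Hessian of $\widetilde{\mathcal F}$ is bounded and Lipschitz with constants depending only on $\kappa$. So each move stays in $\Omega$ and lowers $\widetilde{\mathcal F}$ by at least $c\delta^3$. Rounding to a grid of mesh $\delta^3/(Cn)$ preserves half of this decrease. We obtain a local search problem on the grid whose terminal points are $\delta$-stable for $\mathcal F$. ∎

## B Global minima

We use the following result [BK99, AK00]: there is $c_0>0$ such that it is NP-hard to approximate the maximum cut of a cubic graph on $N$ vertices within $c_0N$.

For $w>1$, the function $\mathsf d(x)-wx^2/2$ is minimized at $\pm a$, where $a\in(0,1)$ solves $\operatorname{atanh}a=wa$. Let $w_0$ be its minimum, and set $W(x)=\mathsf d(x)-wx^2/2-w_0$. By (1.1), $W$ has second derivative at least $1/6$ as a function of $x^2$. Therefore
$$W(x)\ge\frac{(x^2-a^2)^2}{12}\ge\frac{a^2}{12}(|x|-a)^2.\tag{B.1}$$

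### B.1 Proof of Theorem 1

Take $w=\beta\Delta$. On a $\Delta$-regular graph, $\mathcal F=nw_0+\mathcal E$, where
$$\mathcal E(m)=\sum_iW(m_i)+\frac\beta2\sum_{ij\in E}(m_i+m_j)^2$$
is a sum of nonnegative terms. Constants in this proof do not depend on the integer $R$ introduced next.

**Construction.** For every $R$ there is a bipartite $\Delta$-regular graph $H$ with three properties:

- its girth exceeds $2R+3$;
- its Laplacian has spectral gap at least $c_\Delta>0$;
- it has three marked edges at mutual distance greater than $2R+2$.

Indeed, a large random $\Delta$-regular graph has this girth with probability bounded away from zero [Bol80]. With probability tending to one, its nontrivial eigenvalues are at most $2\sqrt{\Delta-1}+0.1$ in absolute value [Fri08]. Its bipartite double cover then serves as $H$. Let $\chi_i=\pm1$ indicate the side of vertex $i$.

Given a cubic graph $G_0$ on $N$ vertices, take a copy $H_u$ of $H$ for each vertex $u$. For each edge $uv$, choose unused marked edges $i^+i^-$ in $H_u$ and $j^+j^-$ in $H_v$, where superscripts indicate sides. Delete both, and add the two *bridges* $i^+j^+$ and $i^-j^-$. The resulting graph is $\Delta$-regular.

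In the variables $x_i=\chi_im_i$, an internal edge costs $\frac\beta2(x_i-x_j)^2$ and a bridge costs $\frac\beta2(x_i+x_j)^2$. The depth-$R$ neighborhoods of the bridges are disjoint trees.

**The cost of a bridge.** Consider the infinite $\Delta$-regular tree with one edge declared a bridge, and the same energy. Let $\tau_R$ be the least energy of a configuration that equals $a$ at all depths at least $R$. Then $\tau_R$ decreases to a limit $\tau$.

We claim that $\tau>0$. Follow a bi-infinite path through the bridge. Either all values on it are positive, or some internal edge on it has $x_ix_j\le0$. In both cases some edge costs $\frac\beta2(|x_i|+|x_j|)^2$. Hence
$$\tau\ge\min_{s,t\in[0,1]}\Big\{W(s)+W(t)+\frac\beta2(s+t)^2\Big\}>0.$$

Let $\ell$ be the least number of uncut edges of $G_0$. We prove that
$$2\ell\,(\tau-C/R)\le\min\mathcal E\le2\ell\,\tau_R\tag{B.2}$$
for all large $R$.

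**Upper bound.** Take an optimal cut $s\in\{\pm1\}^N$ and set $x=s_ua$ on $H_u$. Only the bridges of uncut edges have positive cost. Around each of them, substitute $s_u$ times the configuration attaining $\tau_R$.

**Lower bound.** Let $x$ be a minimizer, and let $x^u$ be its restriction to $H_u$. The vertex terms and internal edges of $H_u$ contribute at most $12\beta$. Otherwise we could improve by setting $x^u\equiv a$, since each of its six bridges costs at most $2\beta$.

Restoring the three deleted edges adds at most $6\beta$ to this contribution. If $\bar x^u$ is the constant vector with the same mean as $x^u$, the spectral gap and (B.1) give
$$\|x^u-\bar x^u\|_2\le C,\qquad\big\||x^u|-a\big\|_2\le C.$$
Let $s_u=\pm1$ be the sign of the mean. By the triangle inequality, $\|x^u-s_ua\|_2\le C$.

Consider a bridge of an edge $uv$ with $s_u=s_v$, say both equal to $+1$. At some depth $r<R$ from this bridge, the sum of $(x_i-a)^2$ over that level is at most $C/R$. Keep $x$ up to depth $r$ and extend it by $a$ to the infinite tree. The extension adds energy at most $C/R$, and the total is at least $\tau$. So the neighborhood of the bridge carries energy at least $\tau-C/R$. There are at least $2\ell$ such bridges, which proves (B.2).

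Since $2\ell\le3N$, we can fix $R$ so that $|\min\mathcal E-2\tau\ell|\le\tau c_0N$. The graph $H$ is now fixed, and $n=|V(H)|N$. An estimate of $\min\mathcal F$ within $\tau c_0N/2$ determines $\ell$ within $c_0N$. This step needs $w_0$ and $\tau$ only to constant precision. ∎

### B.2 Proof of Theorem 2

Let $A$ be the adjacency matrix of a cubic graph on $N$ vertices. Fix a positive rational $\theta\le\min(1/36,c_0/54)$. In (2.1), take $B=\frac\varepsilon2I-\theta\varepsilon A$ and $b=0$. With $w=1+\varepsilon/2$,
$$G(x)=Nw_0+\sum_uW(x_u)+\frac{\theta\varepsilon}2\langle x,Ax\rangle.$$
The equation for $a$ gives $a^2/3\le\varepsilon/2\le a^2/(3(1-a^2))$. Since $\varepsilon\le1/5$, it follows that $a^2\ge\varepsilon$.

Write $x=as+e$, where $s\in\{\pm1\}^N$ is the sign vector of $x$. By (B.1),
$$G(x)\ge Nw_0+\frac{\theta\varepsilon a^2}2\langle s,As\rangle+\varepsilon\sum_u\Big[\Big(\frac1{12}-\frac{3\theta}2\Big)e_u^2-3\theta a|e_u|\Big].$$
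Each bracket is at least $-54\theta^2a^2$. Testing $x=as$ gives an upper bound on $\min G$, and so
$$-c_0N\le\frac{\min G-Nw_0}{\theta\varepsilon a^2}-\Big(\frac{3N}2-2\operatorname{maxcut}(A)\Big)\le0.$$
By Lemma 2.1, an estimate of $\min\mathcal F$ within $\theta c_0\varepsilon^2n/2$ determines the maximum cut within $c_0N$. ∎

## C Proof of Theorem 3

Membership in PLS is Proposition 3.1(c). We prove hardness.

### C.1 A robust form of local Max-Cut

Call a symmetric integer matrix $A$ with zero diagonal *tie-free* if $(As)_u\ne0$ for all $s\in\{\pm1\}^N$ and all $u$. Call $s$ a *solution* of $A$ if $s_u(As)_u<0$ for all $u$.

**Lemma C.1.** *There is an absolute constant $c_1>0$ for which the following is PLS-hard: given a tie-free $N\times N$ matrix $A$, find a sign vector that differs from some solution in at most $c_1N$ coordinates.*

*Proof.* By [SY91], it is PLS-complete to find a cut that no single flip improves, in a graph with positive integer weights $w_e$. Remove isolated vertices, number the edges $e=1,\dots,|E|$, and use the weights $2^{|E|+1}w_e+2^e$. The resulting matrix is tie-free. Its solutions are locally optimal for the original weights, because $\sum_e2^e<2^{|E|+1}$.

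We can append a majority gate to a tie-free matrix as follows. Multiply the matrix by $4$. Then add a vertex $g$, with a symmetric row and column, such that $(As)_g$ is minus the sum of three literals $\pm s_u$. Repeated literals are allowed. Old fields have magnitude at least $4$ and change by at most $3$, while the new field is odd. So the new matrix is tie-free, and its solutions are exactly the old solutions extended by the value of the gate.

Solutions come in pairs $\pm s$. On those with $s_1=1$, the vertex $1$ serves as a constant, so majority gates can simulate any Boolean circuit. Take a binary code with polynomial-time encoding, and polynomial-time decoding from a fraction $2c_1$ of errors [Spi96]. Append a circuit that encodes the original solution. Then append enough copies of the codeword that they make up at least half of all vertices. The weights still have polynomial bit length.

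If at most $c_1N$ coordinates are wrong, some copy has at most a fraction $2c_1$ of errors. Decode every copy and its negative, and test each result for local optimality. ∎

Fix a tie-free $A$ and put $\Lambda=\|A\|_{\rm row}\ge1$. We next replace signs by angles.

**Lemma C.2.** *Let $H(\phi)=\frac12\sum_{u,v}A_{uv}\cos\phi_u\cos\phi_v$ and $\zeta=1/(8\Lambda^2)$. If $\phi$ is $\zeta$-stable for $H$, then $|\cos\phi_u|\ge1/2$ for all $u$, and $s=\operatorname{sign}(\cos\phi)$ is a solution of $A$.*

*Proof.* Take $\operatorname{sign}0=1$ and let $g=A\cos\phi$. For $u\ne v$,
$$\partial_uH=-g_u\sin\phi_u,\qquad\partial_u^2H=-g_u\cos\phi_u,\qquad\partial_u\partial_vH=A_{uv}\sin\phi_u\sin\phi_v.$$
Let $S=\{u:\sin^2\phi_u>1/(2\Lambda)\}$. For $u\in S$, stationarity gives $|g_u|\le\zeta\sqrt{2\Lambda}<1/2$. For $v\notin S$, we have $|\cos\phi_v-s_v|\le1/(2\Lambda)$.

If $u,v\in S$ and $A_{uv}\ne0$, the corresponding $2\times2$ block of the Hessian gives
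$$\frac1{2\Lambda}<|\partial_u\partial_vH|\le\zeta+\tfrac12\big(\partial_u^2H+\partial_v^2H\big)\le\zeta\big(1+\sqrt{2\Lambda}\big)\le\frac3{8\Lambda},$$
which is impossible. So all neighbors of a vertex $u\in S$ lie outside $S$. Then $|g_u-(As)_u|\le1/2$, which contradicts $|g_u|<1/2$ because $(As)_u$ is a nonzero integer.

Thus $S$ is empty. For every $u$, it follows that $|\cos\phi_u|\ge1/2$, that $|g_u|\ge1/2$, and that $g_u$ has the sign of $(As)_u$. The inequality $g_u\cos\phi_u\le\zeta<1/4$ now forces $s_u(As)_u<0$. ∎

### C.2 The ring

From now on, constants depend only on $\varepsilon$. Let $\gamma=\varepsilon/12$ and $V(x)=U(x)+\gamma x^2/2$. The derivative $V'(x)=\operatorname{atanh}x-(1-\gamma)x$ maps $(-1,1)$ onto $\mathbb R$, and $V''\ge\gamma$. Its inverse $\psi$ is odd and real analytic, with
$$|\psi|<1,\qquad0<\psi'\le\psi'(0)=1/\gamma,\qquad\psi''<0\text{ on }(0,\infty).$$
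Put $V^*(t)=\int_0^t\psi$, $e_\theta=(\cos\theta,\sin\theta)$ and $\theta_j=2\pi j/M$, where $M\ge3$. For $y\in\mathbb R^2$ define
$$R_M(y)=\frac{\|y\|_2^2}{8\gamma}-\frac1M\sum_{j=1}^MV^*(\langle e_{\theta_j},y\rangle).$$
Let $R$ be the same expression with the average taken over all $\theta\in[0,2\pi]$. The function $R$ is rotation invariant.

**Lemma C.3.**

*(a) On the unit disk, the gradients and Hessians of $R_M$ and $R$ differ by at most $Ce^{-cM}$.*

*(b) There is $\rho_*\in(0,1)$ such that, for $\xi\le c$, every $\xi$-stable point $y$ of $R$ in the unit disk satisfies $|\|y\|_2-\rho_*|\le C\xi$.*

*Proof.* (a) The function $\psi$ extends holomorphically to a neighborhood of $[-1,1]$. Hence the periodic functions
$$\theta\mapsto\psi(\langle e_\theta,y\rangle)\,e_\theta,\qquad\theta\mapsto\psi'(\langle e_\theta,y\rangle)\,e_\theta e_\theta^{\mathsf T}$$
are holomorphic and bounded in a fixed strip, uniformly over $\|y\|_2\le1$. Their Fourier coefficients decay exponentially. The discrete and continuous averages differ by the sum of the coefficients at the nonzero multiples of $M$.

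(b) With $\rho=\|y\|_2$ we have $\nabla R(y)=r(\rho)y$, where
$$r(\rho)=\frac1{4\gamma}-\int_0^{2\pi}\frac{\psi(\rho\cos\theta)}{\rho\cos\theta}\cos^2\theta\,\frac{\mathrm d\theta}{2\pi}.$$
Here $r(0)=-1/(4\gamma)$ and $r(1)>0$. Strict concavity of $\psi$ gives $r'>0$ on $(0,\infty)$. Let $\rho_*$ be the zero of $r$.

The number $r(\rho)$ is an eigenvalue of $\nabla^2R(y)$, so $r(\rho)\ge-\xi$. For small $\xi$ this forces $\rho\ge\rho_*/2$. Stationarity then gives $|r(\rho)|\le C\xi$. The claim follows because $r'\ge c$ on $[\rho_*/2,1]$. ∎

### C.3 The reduction

Write $y=(y_u)_{u\le N}$ with $y_u\in\mathbb R^2$. Define $E:\mathbb R^{2N}\to\mathbb R^{NM}$ and a symmetric matrix $\widehat A$ by
$$(Ey)_{uj}=\langle e_{\theta_j},y_u\rangle,\qquad\langle y,\widehat Ay\rangle=\sum_{u,v}A_{uv}\,y_{u,1}\,y_{v,1}.$$
Note that $E^{\mathsf T}E=(M/2)I$.

Let $\eta=c_2\Lambda^{-4}$, where $c_2$ is a sufficiently small constant. Choose $M=O(\log(1/\eta))$ so that the error in Lemma C.3(a) is at most $\eta^2$. Set
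$$K=\Big(\frac1{4\gamma}I+\eta\widehat A\Big)^{-1},\qquad B=-\gamma I+\frac1MEKE^{\mathsf T},\qquad b=0.$$
For small $c_2$ we have $K\succ0$, and a Neumann series gives $\|K\|_{\rm row}\le5\gamma$. Hence $\|B\|_{\rm row}\le11\gamma$.

Our instance is the model (2.1) built from a symmetric rational matrix within $\eta^2$ of $B$ in $\|\cdot\|_{\rm row}$. It has $n=2NM$ spins, belongs to $\mathcal R(\varepsilon)$, and is computable in polynomial time. We take $\delta=\eta^2$.

Let $(x,x')$ be $\delta$-stable for $\mathcal F$. Rounding $B$ changes the gradient and Hessian of $G$ by at most $\eta^2$. So, by Lemma 2.1, $x$ is $C\eta^2$-stable for the unrounded function
$$G(x)=\sum_{u,j}V(x_{uj})-\frac1{2M}\langle E^{\mathsf T}x,KE^{\mathsf T}x\rangle.$$

**Step 1: dual variables.** Put $y=KE^{\mathsf T}x/M$. Then $\|y\|_\infty\le5\gamma$, so each $y_u$ lies in the unit disk. We claim that $y$ is $C\eta^2$-stable for
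$$\Psi_M(y)=\tfrac12\langle y,K^{-1}y\rangle-\frac1M\sum_{u,j}V^*((Ey)_{uj})=\sum_uR_M(y_u)+\frac\eta2\langle y,\widehat Ay\rangle.$$

Stationarity of $x$ reads $\|V'(x)-Ey\|_\infty\le C\eta^2$, whence $\|x-\psi(Ey)\|_\infty\le C\eta^2$. This bounds the gradient, since $\nabla\Psi_M(y)=E^{\mathsf T}(x-\psi(Ey))/M$.

For the Hessian, let $D=\operatorname{diag}\psi'(Ey)$ and $T=E^{\mathsf T}DE/M$, so that $\nabla^2\Psi_M(y)=K^{-1}-T$. We have $V''=1/(\psi'\circ V')$, and $1/\psi'$ is Lipschitz on $[-2,2]$. Stability of $x$ therefore gives
$$D^{-1}-\frac1MEKE^{\mathsf T}\succeq-C\eta^2I.$$
Testing on vectors $DEv$ and dividing by $M$ yields $T-TKT\succeq-C\eta^2I$. The claim follows from the identity
$$K^{-1}-T=(T-TKT)+(K^{-1}-T)K(K^{-1}-T).$$

**Step 2: radii.** By Lemma C.3(a), $y$ is $C\eta^2$-stable for
$$\Psi(y)=\sum_uR(y_u)+\frac\eta2\langle y,\widehat Ay\rangle.$$
Each $y_u$ is then $C\eta\Lambda$-stable for $R$. Writing $y_u=\rho_ue_{\phi_u}$, Lemma C.3(b) gives $|\rho_u-\rho_*|\le C\eta\Lambda$.

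**Step 3: angles.** Keep the radii fixed. Since $R$ is rotation invariant, $\Psi$ as a function of the angles equals a constant plus
$$\frac\eta2\sum_{u,v}A_{uv}\rho_u\rho_v\cos\phi_u\cos\phi_v.$$
By the chain rule, $\phi$ is $C\eta^2$-stable for this function. Indeed, the only extra term in its Hessian is $-\operatorname{diag}(\langle\nabla_u\Psi,y_u\rangle)$, which is $O(\eta^2)$.

Divide by $\eta\rho_*^2$. The matrix $(A_{uv}\rho_u\rho_v/\rho_*^2)$ differs from $A$ by at most $C\eta\Lambda^2$ in $\|\cdot\|_{\rm row}$. Hence $\phi$ is $C\eta\Lambda^2$-stable for $H$. None of the constants $C$ depends on $c_2$, so Lemma C.2 applies once $c_2$ is small. Thus $s=\operatorname{sign}(\cos\phi)$ is a solution of $A$, and $|\cos\phi_u|\ge1/2$ for all $u$.

**Step 4: decoding.** Define $L_u(x)=M^{-1}\sum_jx_{uj}\cos\theta_j$. Then
$$L_u(x)=(K^{-1}y)_{u,1}=\frac{\rho_u\cos\phi_u}{4\gamma}+O(\eta\Lambda).$$
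So $s_uL_u(x)\ge c_3$ for a constant $c_3>0$. The solution $s$ can be read off from $x$, which proves (a).

For (b), let $m=(x,x')$ be a local minimum, so that the above applies to it. If $\widehat m=(\widehat x,\widehat x')$ satisfies $\|\widehat m-m\|_1\le cn$, then $\sum_u|L_u(\widehat x)-L_u(x)|\le2cN$. At most $2cN/c_3$ of the signs of $L_u(\widehat x)$ differ from $s_u$. Take $c=c_1c_3/2$ and apply Lemma C.1. ∎

## D Proof of Theorem 4

Membership in CLS is Proposition 3.1(c). For hardness we use the main theorem of [FGHS24]. Given a quadratic polynomial $f$ with rational coefficients, it is CLS-hard to find $x\in[-1,1]^N$ such that each $i$ satisfies one of
$$\partial_if(x)=0;\qquad x_i=1,\ \partial_if(x)\le0;\qquad x_i=-1,\ \partial_if(x)\ge0.\tag{D.1}$$
Fix an integer $\Lambda\ge1$ with $\|\nabla f(x)\|_\infty\le\Lambda\max(1,\|x\|_\infty)$ on $\mathbb R^N$.

The reduction has four steps. Each introduces a function whose approximate stationary points all yield solutions of the preceding problem. Every parameter has polynomial bit length.

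### D.1 Removing the constraints

Given $\xi\in(0,1)$, choose $p=2^{k+1}$, with $1\le k=O(\log(2\Lambda/\xi))$, such that $p>\Lambda+1$ and $p(1-\xi)^{p-1}\le\xi$. Suppose that $x\in\mathbb R^N$ satisfies
$$|\partial_if(x)+p\,x_i^{p-1}|\le\xi\qquad\text{for all }i.\tag{D.2}$$
If $X=\|x\|_\infty\ge1$, then $pX\le\Lambda X+1$, which is impossible. So $x$ lies in the cube. Each coordinate satisfies one of the alternatives in (D.1) up to an error $2\xi$, according as $|x_i|\le1-\xi$, $x_i>1-\xi$ or $x_i<-1+\xi$.

Fix these alternatives, and minimize the largest violation over the cube. This is a linear program whose data depend only on $f$ and on the chosen alternatives. Its value is either zero or at least $2^{-\mathrm{poly}}$, uniformly over the choices. For exponentially small $\xi$, its optimum therefore solves (D.1) exactly.

### D.2 Reduction to degree four

Define
$$g_\nu(s,t)=(t-s^2)^2+6\nu^2s^2t^2+2\nu^4t^4.$$
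For variables $z=(z_{ij})$, with $i\le N$, $0\le j\le k$ and $z_{i0}=x_i$, let
$$P(z)=f(x)+\sum_{i=1}^N\Big[z_{ik}^2+K\sum_{j=1}^kg_\nu(z_{i,j-1},z_{ij})\Big],\qquad K\ge1,\quad0<\nu\le1.$$

**Lemma D.1.** *One can choose $K,\nu,\delta_1$ in polynomial time, with $K/2$ a power of $16$, such that every $\delta_1$-stationary point of $P$ satisfies (D.2).*

*Proof.* Let $z$ be $\delta_1$-stationary with $\delta_1\le1$. We first bound $z$ independently of $K$ and $\nu$. Put
$$S=\sum_i\Big[z_{ik}^2+\sum_{j=1}^k(z_{ij}-z_{i,j-1}^2)^2\Big].$$
We have $|z_{ik}|\le\sqrt S$ and $z_{i,j-1}^2\le|z_{ij}|+\sqrt S$. Backward induction gives $|z_{ij}|\le2+\sqrt S$ and $x_i^2\le2+2\sqrt S$.

Apply the operator $\sum_{i,j}2^jz_{ij}\,\partial/\partial z_{ij}$ to $P$. It multiplies $(z_{ij}-z_{i,j-1}^2)^2$ by $2^{j+1}$, and $z_{ik}^2$ by $2^{k+1}$. It multiplies each nonnegative term containing $\nu$ by a positive number. Hence
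$$4S\le|\langle x,\nabla f(x)\rangle|+\sum_{i,j}2^j|z_{ij}|\le N(2\Lambda+p)(2+\sqrt S).$$
It follows that $\|z\|_\infty\le Y:=N(2\Lambda+p)+2$.

Set $\Gamma=(4Y)^{k+1}$. Choose $K$ and $\delta_1$, and then $\nu$, so that
$$2(k+1)\big(\Gamma\delta_1+\Gamma^3/K\big)\le\xi,\qquad32K\nu^2Y^3\le\delta_1.$$
The terms containing $\nu$ then contribute at most $\delta_1$ to each partial derivative.

Fix $i$, drop it from the indices of $z$, and let $\lambda_j=2K(z_j-z_{j-1}^2)$. Stationarity gives
$$|\lambda_k+2z_k|\le2\delta_1,\qquad|\lambda_j-2z_j\lambda_{j+1}|\le2\delta_1\quad(1\le j<k),\qquad|\partial_if-2z_0\lambda_1|\le2\delta_1.$$
Backward substitution yields $|\lambda_j|\le\Gamma$ and
$$\Big|\partial_if(x)+\prod_{j=0}^k2z_j\Big|\le2(k+1)\Gamma\delta_1.$$
In particular $|z_j-z_{j-1}^2|\le\Gamma/K$. Forward induction gives $|z_j-x_i^{2^j}|\le(4Y)^j\Gamma/K\le\Gamma^2/K\le1$. The product above is therefore within $2(k+1)\Gamma^3/K$ of $\prod_{j=0}^k2x_i^{2^j}=p\,x_i^{p-1}$. This proves (D.2). ∎

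### D.3 Separating the quartic terms

With $t_\pm=\nu t\pm1/(6\nu)$, direct expansion shows that
$$2g_\nu(s,t)=(s+t_-)^4+(s-t_-)^4+2t_+^4+\text{a quadratic polynomial in }(s,t).$$
Since $K/2$ is a fourth power, we can write
$$P(z)=\sum_{l=1}^r(Lz+y_0)_l^4+f_1(z),$$
where $f_1$ is quadratic and $L,y_0$ are rational. The linear parts of $s\pm t_-$ determine $s$ and $t$, so $L$ is injective.

Let $L^+$ be its pseudoinverse, and let $\Pi=I-LL^+$. Define
$$Q_0(y)=\sum_ly_l^4+f_1\big(L^+(y-y_0)\big),\qquad Q(y)=Q_0(y)+\frac{K'}2\|\Pi(y-y_0)\|_2^2,\qquad K'\ge1.$$
Then $P(z)=Q_0(Lz+y_0)$.

Suppose $y$ is $\delta_2$-stationary for $Q$, with $\delta_2\le1$. Pairing the gradient with $y-y_0$ gives
$$\langle y-y_0,\nabla Q_0(y)\rangle\le\|y-y_0\|_1.$$
The left side is $4\sum_ly_l^4$ plus a polynomial of degree at most three. Hence $\|y\|_\infty$ has a bound of polynomial bit length that does not depend on $K'$. The same then holds for $K'\Pi(y-y_0)=\nabla Q(y)-\nabla Q_0(y)$.

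Put $z=L^+(y-y_0)$, so that $Lz+y_0=y-\Pi(y-y_0)$. Since $L^{\mathsf T}\Pi=0$,
$$\nabla P(z)=L^{\mathsf T}\nabla Q(y)+L^{\mathsf T}\big[\nabla Q_0(y-\Pi(y-y_0))-\nabla Q_0(y)\big].$$
Thus $\|\nabla P(z)\|_\infty\le Y'(\delta_2+1/K')$, where $Y'$ has polynomial bit length and does not depend on $K'$ or $\delta_2$. Choose these two parameters so that the bound is at most $\delta_1$.

### D.4 Embedding in the free energy

Up to an additive constant,
$$\frac{Q(y)}{12}=\sum_l\frac{y_l^4}{12}-\tfrac12\langle y,Ay\rangle-\langle a,y\rangle$$
for a rational symmetric matrix $A$ and a rational vector $a$. Let $\Lambda'=\max(1,\|A\|_{\rm row},\|a\|_\infty)$. Choose a rational $\eta>0$ with
$$\eta^2(3\Lambda')^5\le\min(\varepsilon,\delta_2/24).$$
Take $B=\eta^2A$ and $b=\eta^3a$ in (2.1). The resulting model belongs to $\mathcal R(\varepsilon)$.

Let $x$ be $(\eta^3\delta_2/24)$-stationary for $G$, and put $y=x/\eta$. Since $|U'(t)|\ge|t|^3/3$,
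$$\|y\|_\infty^3/3\le\Lambda'\|y\|_\infty+\Lambda'+1.$$
Hence $\|y\|_\infty\le3\Lambda'$ and $\|x\|_\infty\le1/2$. For $|t|\le1/2$ we have $|U'(t)-t^3/3|\le|t|^5$, and so
$$\tfrac1{12}\|\nabla Q(y)\|_\infty\le\delta_2/24+\eta^2(3\Lambda')^5\le\delta_2/12.$$

By Lemma 2.1, such an $x$ is obtained from any $\delta$-stationary point of $\mathcal F$ with $\delta=c\,\eta^3\delta_2$. The maps of Sections D.3, D.2 and D.1 then turn it, in polynomial time, into a solution of (D.1). ∎
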